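# The Capacity of Activity-Dependent Servers Sharing One Channel Is EXPTIME-Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ queues, each with its own non-preemptive server. A server's activity state moves by unit steps, upward only during work and downward only during rest, and determines its probability of completing a task. The servers share a channel, so at most one works at a time.

For $N=1$, Lin, La and Martins showed that a finite search gives the capacity and that a threshold policy attains it, whatever the service rate function. Their result approximates the total capacity of $N$ servers within a factor $N$. We prove that this factor is essentially the best possible. For arbitrary service rate functions, with probabilities written in binary, approximation within $N^{1-\varepsilon}$ is EXPTIME-hard for every fixed $\varepsilon\in(0,1)$. Hence, unconditionally, no deterministic polynomial-time algorithm achieves it.

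Even with unimodal service rate functions, the capacity region can be arbitrarily close to a multiple of the stable set polytope of any graph. Both constructions use exponentially small probabilities and a growing number of activity states. In contrast, if all service rate functions are nonincreasing, a threshold policy that does not know the arrival rates stabilizes every fraction below one half of the capacity region.

## I. Introduction

The performance of a battery-powered transmitter or a human operator depends on how much it has recently worked. Lin, La and Martins [1] modeled this dependence by a controlled birth–death chain and solved the stability problem for one server. The largest stabilizable arrival rate is found by comparing finitely many thresholds, and the best threshold stabilizes every smaller rate. Neither conclusion requires performance to be monotone in activity.

Such servers usually compete for a common resource. We ask what remains of that solution under the simplest form of competition, in which only one server can work at a time.

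### A. Main Problems

The two problems of [1] become the following.

- **P-i)** Can the largest stabilizable total arrival rate be computed efficiently, or at least approximated?
- **P-ii)** Does some simple policy always attain a useful fraction of it?

### B. Motivating Example

Suppose that several of the solar-powered sensors described in [1] report to one base station on one radio channel. A sensor holds the channel until its packet is delivered. Meanwhile its battery drains and the others recharge. Here the service rate decreases with activity.

A second example is a team of operators sharing a console. An operator may perform poorly both when under-aroused and when tired, so the service rate is unimodal. Our results separate these two shapes.

### C. Preview of Results

**R-i)** For arbitrary service rate functions, approximating the total capacity within $N^{1-\varepsilon}$ is EXPTIME-hard (Theorem 1). For unimodal ones it is NP-hard, because a single channel can imitate any interference graph (Theorem 2). Both reductions use exponentially small probabilities, written in binary.

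**R-ii)** Unless PSPACE $=$ EXPTIME, policies computed by polynomial-size circuits cannot always attain a fraction $N^{\varepsilon-1}$ of the optimal throughput of the backlogged system (Corollary 1). For nonincreasing service rate functions, thresholds attain half of the capacity region (Theorem 3).

Thus monotonicity, which is irrelevant for one server, matters greatly for several.

### D. Related Literature

Queues with utilization-dependent service were studied by Savla and Frazzoli [2]. The model of [1] was developed further in [3], and the area is surveyed in [4].

With backlogged queues, our system is a restless bandit [5] with non-preemptive plays. Index policies for bandits with birth–death arms are studied in [6], [7], and [8] is a review. The closest hardness results are those of Papadimitriou and Tsitsiklis [9]. They showed that exact control of closed queueing networks is EXPTIME-complete, and that restless bandits with general transition graphs and rewards are PSPACE-hard, even to approximate. Here each arm moves along a path, each action moves it in one direction, and the only reward is a completed task.

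Guha, Munagala and Shi [10] gave a 2-approximation for a different class of monotone bandits, and showed that their class becomes NP-hard to approximate without monotonicity. Theorem 3 uses their balanced choice of a Lagrange multiplier. The use of frames to pass from a backlogged system to queue stability is standard; see [11].

Lemma 2 adapts the space-bounded public-coin verification of Goldwasser, Kalai and Rothblum [12], using Shen's linearization [13]. Our auxiliary game is in the spirit of constraint logic [14], and its gap is amplified with pairwise independent hashing [15]. The main new ingredient is a server whose decay rates encode an arbitrary list of the other servers' tasks that it cannot tolerate.

**Paper Structure:** Section II defines the model and Section III states the results. Section IV introduces the auxiliary game. Section V realizes the game with servers and proves the theorems. Section VI concludes.

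## II. Stochastic Discrete-Time Framework

### A. Servers and Scheduler

Time is divided into epochs. Server $i\in\{1,\dots,N\}$ has an activity state, or *level*, in $\{1,\dots,n_i\}$, initially $1$. In each epoch at most one server works and the others rest.

- If server $i$ works at level $s$, it completes its task with probability $\mu_i(s)$. Independently, it *climbs* to $s+1$ with probability $\rho_i^+(s)$.
- If it rests at level $s$, it *slides* to $s-1$ with probability $\rho_i^-(s)$.

These probabilities lie in $(0,1)$, except that $\rho_i^+(n_i)=\rho_i^-(1)=0$. Given the actions, the servers move independently. A server that starts a task works until the task is complete.

Tasks arrive at queue $i$ as an independent Bernoulli process of rate $\lambda_i$. When the channel is free, the scheduler either starts a task from a nonempty queue or leaves the epoch idle. A policy may be randomized and may use the entire history. For $N=1$ these are the dynamics of [1].

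In computational statements, the input lists all the probabilities as rationals in binary.

### B. Stability and the Saturated System

Let $|Q(k)|$ be the total queue length at epoch $k$, with $Q(0)=0$. A policy *stabilizes* $\lambda$ if
$$\limsup_{k\to\infty}\frac1k\sum_{l<k}\mathbb E|Q(l)|<\infty .$$
The *capacity region* $\Lambda$ is the closure of the set of stabilizable vectors. The *total capacity* is
$$\nu^*=\max_{\lambda\in\Lambda}\sum_i\lambda_i .$$

In the *saturated system*, every queue always contains a task. Let $D_i(k)$ count the completions of server $i$ in its first $k$ epochs. Put
$$C_0=\max_{i,s}\frac1{\mu_i(s)}+\sum_i\sum_{s>1}\frac1{\rho_i^-(s)} .$$

**Lemma 1.**

(a) If $\lambda$ is stabilizable, then under some saturated policy $\mathbb ED(k)/k\to\lambda$ along a sequence of horizons $k\to\infty$.

(b) For any saturated policy and horizon $F$, every $\lambda$ with $0\le\lambda\le \mathbb ED(F)/(F+C_0)$ belongs to $\Lambda$.

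*Proof.* See Appendix A. ∎

Hence $\nu^*$ is the optimal gain of a finite Markov decision process, and linear programming computes it in exponential time. Also, if $\nu_i^*$ is the capacity of server $i$ alone, then
$$\max_i\nu_i^*\le\nu^*\le N\max_i\nu_i^* .\tag{1}$$
The search of [1] computes each $\nu_i^*$ in polynomial time.

## III. Main Results

To *approximate $\nu^*$ within* a factor $c$ is to output $v$ with $v\le\nu^*\le cv$. By (1), the factor $N$ is easy.

**Theorem 1 (Arbitrary service rates).** For every fixed $\varepsilon\in(0,1)$, approximating $\nu^*$ within $N^{1-\varepsilon}$ is EXPTIME-hard. In particular, no deterministic polynomial-time algorithm does so.

A *circuit policy* for the saturated system is a Boolean circuit. It maps the system state, its own memory bits and fresh random bits to an action and new memory bits.

**Corollary 1.** Suppose PSPACE $\ne$ EXPTIME. For every $\varepsilon\in(0,1)$ and every polynomial $p$, there is a system in which all circuit policies of size at most $p(\text{input length})$ have long-run saturated throughput below $\nu^*/N^{1-\varepsilon}$.

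For a graph $\mathcal G$, let $\mathrm{STAB}(\mathcal G)$ be the convex hull of the indicator vectors of its independent sets.

**Theorem 2 (Unimodal service rates).** Given a graph $\mathcal G$ on $N$ vertices and $\delta\in(0,1)$, one can construct, in time polynomial in $N$ and $\log(1/\delta)$, a number $\nu>0$ and $N$ servers with unimodal $\mu_i$ such that
$$(1-\delta)\,\nu\,\mathrm{STAB}(\mathcal G)\subseteq\Lambda\subseteq(1+\delta)\,\nu\,\mathrm{STAB}(\mathcal G).$$
Consequently, for every fixed $\varepsilon\in(0,1)$, approximating $\nu^*$ within $N^{1-\varepsilon}$ is NP-hard for unimodal $\mu_i$.

For the last result, let $H_i(s)=\sum_{l=2}^s1/\rho_i^-(l)$. This is the expected rest needed to go from level $s$ to level $1$. For a task started at level $s$, let $T_i(s)$ be its expected duration and $r_i(s)$ the expected increase of $H_i$ during it. Let $\mathcal P$ consist of the vectors $\lambda_i=\sum_sz_{is}$ with $z\ge0$ and
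$$\sum_sz_{is}\big(T_i(s)+r_i(s)\big)\le1\ \text{ for all }i,\qquad\sum_{i,s}z_{is}T_i(s)\le1 .\tag{2}$$

**Theorem 3 (Nonincreasing service rates).** Always $\Lambda\subseteq\mathcal P$. If every $\mu_i$ is nonincreasing, one policy stabilizes every $\lambda\in\gamma\mathcal P$ for every $\gamma<1/2$. It works in frames and uses one activity threshold per server in each frame. The thresholds depend on the queue lengths but not on $\lambda$.

## IV. An Auxiliary Game

### A. Ladder Games

A *ladder game* has $N$ counters $x_i\in\{0,\dots,K\}$. A *position* is a pair $(i,a)$ with $a\ge1$, and it is *occupied* when $x_i=a$. Positions with $a<K$ are *gates*.

Each gate $(i,a)$ has a set $\Phi(i,a)$ of *forbidden* positions of other counters. Some gates with exactly one forbidden position are marked as *lotteries*, and that position is the lottery's *stake*.

The player has three kinds of move.

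- **Drop:** decrease a nonzero counter by one.
- **Raise:** increase $x_i=a<K$ by one, provided that $a=0$ or no position in $\Phi(i,a)$ is occupied.
- **Toss:** choose an occupied lottery whose stake is occupied. If the toss is won, the lottery's counter rises by one. If it is lost, the stake's counter drops by one.

The player may use randomness and side information. All bounds on the probability of winning a toss are conditional on what the player knows before it.

**Definition 1.** The game is *open* if some strategy, starting from zero, brings all counters to $K$ within $2^{NK}$ moves with probability at least $3/4$, whenever each toss is won with probability at least $1/3$.

It is *$(M,B)$-closed* if the following holds whenever each toss is won with probability at most $2/3$. From any configuration with at most one nonzero counter, every strategy has probability at most $1/B$ of having more than $M$ counters at $K$ at some time within $B$ moves.

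### B. Chance Graphs

A *chance graph* is an acyclic directed graph on $\{0,1\}^d$ with start vertex $0$ and a goal vertex. Its arcs are *plain* or *lucky*, and both arc sets are given by circuits. In each step the player may toss once and then follows an arc. A lucky arc may be used only if that toss was won.

Fix a language $\mathcal L\in\mathrm{EXPTIME}$, and consider words of sufficiently large length $L$.

**Lemma 2.** A word can be mapped in polynomial time to a chance graph with these properties.

(a) If the word is in $\mathcal L$, some strategy reaches the goal with probability at least $3/4$ whenever each toss is won with probability at least $1/3$.

(b) Otherwise, every strategy reaches it with probability at most $2^{-2^L}$ whenever each toss is won with probability at most $2/3$.

*Proof.* See Appendix B. ∎

### C. From a Chance Graph to a Ladder Game

We first express a walk by single-bit changes. The variables are two registers $Y,Y'\in\{0,1\}^d$ and a bit $\sigma$, all initially zero. A literal may be made true when its *guard* holds.

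| Literal | Guard |
|---|---|
| either value of a bit of $Y'$ | $\neg\sigma$ |
| either value of a bit of $Y$ | $\sigma$ |
| $\sigma$ | $Y'=Y$ |
| $\neg\sigma$ | $(Y',Y)$ is a plain arc, or it is a lucky arc and *luck* holds |

One cycle of $\sigma$ moves $Y$ along one arc.

Conjoin to each guard the clause $y\vee\neg y$ for every other variable $y$. Write each guard as a separate circuit of binary AND and OR *nodes*. Its inputs are literals of the other variables and, for the guard of $\neg\sigma$ only, *luck*.

The *base game* has $K=5$. It has one counter called the *starter* and the *working counters* listed below. A working counter has *offset* $o$ when its value is $o+2$, and equations involving working counters refer to offsets.

- Each literal $\ell$ has a counter $c_\ell$ with offsets $0,1$.
- Each node has two counters $u,v$ with offsets $0,1,2$.
- There is a counter $t$ with offsets $0,1,2$ and a counter $z$ with offsets $0,1$.

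A working counter above its highest offset is *out*. The *initial offsets* are $u=v=1$, $t=z=0$, and $c_\ell=1$ exactly for the initially true literals.

When a raise *requires* certain offsets of a counter, the other offsets of that counter are forbidden. A counter that has value zero or is out therefore obstructs no requirement. We use three abbreviations:

- to require a literal $\ell$ is to require $c_{\neg\ell}=0$;
- to require a node is to require $u\ne1$ there;
- to require luck is to require $t=2$ and $z=1$.

The rules are as follows, and raises not mentioned are unrestricted.

**G1.** A working counter cannot be raised from value $1$ to value $2$ when the starter is at least $2$. It cannot be raised from its highest offset when the starter is $1$ or $2$.

**G2.** The starter's raise from $1$ to $2$ forbids every nonzero value of every working counter except the one at its initial offset. Its raise from $2$ to $3$ requires the literals stating that $\sigma=0$ and that $Y$ is the goal.

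**G3.** At a node, raising $u$ from offset $0$ requires $v=2$. Raising $u$ from offset $1$ requires $v\ge1$, together with the first input at an OR node or both inputs at an AND node. The rules for $v$ are symmetric, with the second input.

**G4.** Raising $c_\ell$ from offset $0$ is a *claim* of $\ell$. It requires $c_{\neg\ell}=1$, the output node of the guard of $\ell$, and $u=v=1$ at every node of every other guard. A claim of $\sigma$ also requires $t=0$.

**G5.** Raising $z$ from offset $0$ requires $\neg\sigma$. Raising $t$ from offset $0$ requires $\sigma$. The gate $t=1$ is a lottery with stake $z=1$.

**Lemma 3.**

(a) In case (a) of Lemma 2, some strategy brings all base counters from zero to $5$ within $2^d\,\mathrm{poly}(L)$ moves with probability at least $3/4$.

(b) In case (b), from a configuration with at most one nonzero counter, the probability that all counters are at $5$ at some time within $B$ moves is at most $B\,2^{-2^L}$.

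*Proof.* (a) With the starter at zero, take the working counters out one at a time. Drop them to their initial offsets and raise the starter to $2$.

To make $\ell$ true, go through the true nodes of its guard in topological order. Bring each to $(u,v)=(2,1)$, or through $(1,2)$ to $(0,2)$. Claim $\ell$, drop $c_{\neg\ell}$, and return the nodes to $(1,1)$.

Before each claim of $\sigma$, arrange $t=0$ and $z=1$. Once $\sigma$ is true, raise $t$ to offset $1$ and toss. In this way the player follows the strategy of Lemma 2.

At the goal, raise the starter to $5$ and take out every $c_\ell$ at offset $1$. No requirement of a literal is now obstructed. Take out $z$, then $t$, then the node counters in topological order, and last the remaining $c_\ell$.

(b) Suppose all counters reach $5$. Some working counter started at zero, so by G1 the starter was raised from $1$ to $2$. Consider the last such raise.

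After that raise, no working counter can pass from value $1$ to value $2$. So by G2 all working counters had their initial offsets at that moment, and none later falls below offset $0$. Moreover, until a counter goes out,
$$c_\ell+c_{\neg\ell}\ge1,\qquad u+v\ge2,\tag{3}$$
because by G3 and G4 a pair that violates (3) can never rise again.

An *attempt* begins whenever the starter rises to $2$ with all working counters at their initial offsets. It *succeeds* if the starter reaches $3$ before the starter drops, a working counter falls below offset $0$, or (3) fails. We have shown that some attempt succeeds. There are at most $B$ attempts, so it suffices to bound the conditional probability that one succeeds by $2^{-2^L}$. By G1, no counter is out during an attempt.

Call $\ell$ *sure* if $c_{\neg\ell}=0$. Declare luck true if $t=2$ and $z=1$ have held together since the last claim of $\sigma$, or since the attempt began if there has been none. Evaluate the guards on these truth values. The following invariant holds:

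> A node with $u=2$ or $v=2$ is true.

Indeed, by (3), $u\ne1$ implies $u=2$ or $v=2$. So G3 raises a counter to offset $2$ only at a true node. An input can become false only at a claim. That input does not occur in the guard being used, and by G4 all other guards then have $u=v=1$ at every node. This proves the invariant.

Hence $\ell$ is claimed only when its guard is true. After the claim neither $\ell$ nor $\neg\ell$ is sure, so the clauses $y\vee\neg y$ prevent further claims. This lasts until the player drops $c_{\neg\ell}$, which completes the change, or $c_\ell$, which cancels it. The completed changes therefore obey the guards and trace a walk in the chance graph.

Consider a period from a completed change to $\sigma$ until the next completed change to $\neg\sigma$. By G4 and G5, it starts with $t=0$ and luck false, and $z$ cannot be raised during it. Luck can therefore become true only if the first toss of the period is won. The walk thus obeys the rules of the chance graph. By G2, the attempt succeeds only if the walk reaches the goal, and Lemma 2(b) applies. ∎

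### D. Amplifying the Gap

The base game only distinguishes "all counters" from "not all counters". We now make each counter play many roles in succession, so that every moderately large set of counters must at some stage play the whole base game.

**Lemma 4.** Fix $\varepsilon\in(0,1)$. A word can be mapped in polynomial time to a ladder game and an integer $M$ with $2(M+1)<N^\varepsilon$. The game is open if the word is in $\mathcal L$. Otherwise it is $(M,B)$-closed with $B=2^{2^{L-2}}$.

*Proof.* Call the base counters *roles*, and number those other than $t,z$ by $0,\dots,m-1$. Put $M=2m^2+2$. Let $N$ be the least prime with $N^\varepsilon>2(M+1)$, and index the new counters by $\mathbb Z_N$.

There is one *phase* for each $(i,j,\xi,\zeta)\in\mathbb Z_N^4$ with $i\ne j$. In that phase, counter $i$ has role $t$ and counter $j$ has role $z$. Every other counter $l$ has role $((\xi l+\zeta)\bmod N)\bmod m$.

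Order the phases, and let $K$ be five times their number. In phase $e$, a value $x$ is read as the base value
$$\min\{5,\max\{0,\,x-5(e-1)\}\}.$$
A raise that changes this reading obeys the base rule of the counter's role. The rule is applied to the phase-$e$ readings of all counters with different roles. Each phase has one lottery, with a single stake, because the roles $t$ and $z$ are not duplicated.

If the word is in $\mathcal L$, play the phases in order. Carry out each base move with every counter that has the role concerned, if any. If a phase fails, drop its readings to zero and try again, at most $K$ times in all. By Lemma 3(a), some phase fails every time with probability at most $K4^{-K}\le1/4$. The number of moves is at most $NK^22^d\,\mathrm{poly}(L)\le2^{NK}$. So the game is open.

Suppose the word is not in $\mathcal L$. A *team* is a phase together with one counter for each role. Every play projects onto a play of the base game for each team.

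Every set $S$ of more than $M$ counters contains a team. To see this, choose distinct $i,j\in S$ and take $\xi,\zeta$ uniformly at random. The roles of the other members of $S$ are pairwise independent, and each role has probability at least $1/(2m)$. By Chebyshev's inequality and a union bound, some role is missed with probability at most $2m^2/(|S|-2)<1$.

There are $2^{\mathrm{poly}(L)}$ teams. By Lemma 3(b), more than $M$ counters reach $K$ together within $B$ moves with probability at most $2^{\mathrm{poly}(L)}B\,2^{-2^L}\le1/B$. ∎

## V. Proofs of the Main Results

### A. Servers That Play a Ladder Game

The idea is that a server can hold a position only through frequent short tasks, while passing a gate takes many long tasks. During a long task the other servers slide unattended. We choose their slide probabilities so that they lose their positions exactly when the game says they must.

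Number the positions $g=1,\dots,G=NK$, with a position $(i,K)$ last. We call $g$ the position's *type*. Put
$$\alpha=G+10,\qquad b_g=2\alpha(G+1-g)^2\quad(0\le g\le G+1),\qquad n=1+K\big(4\alpha(G+1)+1\big).$$

We write $y\lesssim y'$, or $y=O^*(y')$, if $y\le2^{Cn}y'$ for an absolute constant $C$. Factors such as $N$, $G$, $n$ and $2^{NK}$ are thus absorbed. Let $X=2^{C'n}$, where $C'$ is a sufficiently large absolute constant. The estimates also hold for larger integers $X$. Put
$$\theta_g=X^{-g-3},\qquad R=X^3,\qquad\eta=X^{-b_0}.$$

**Levels.** Server $i$ has a *bottom* level, followed by one *section* for each of the positions $(i,1),\dots,(i,K)$. Its counter $x_i$ is the index of its current section, and is zero at the bottom. Raises and drops are changes of this counter.

A section consists of a run of levels called its *shield*, followed by one level called its *cap*. The highest shield level is the *home*, and the other shield levels are *fast*. Every cap has slide probability $1/X$.

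**Shields.** A position is *exposed* to type $g$ if gate $g$ forbids it. For a given position, let $\varphi(g)=b_g-2\alpha$ if it is exposed to $g$, and $\varphi(g)=b_g$ otherwise, for $0\le g\le G+1$. Define
$$m_h=\varphi(h-1)-2\varphi(h)+\varphi(h+1)\quad(1\le h\le G),\qquad m_{G+1}=\varphi(G).$$
The second difference of $b$ is $4\alpha$, so the $m_h$ are nonnegative integers. For each $h$, the position's shield has $m_h$ levels with slide probability $X^{-h-3}$, in any order.

Comparing second differences and the values at $G$ and $G+1$ gives
$$\sum_hm_h(h-g)^+=\varphi(g).\tag{4}$$
The shield has $\varphi(0)-\varphi(1)$ levels, which is between $6\alpha$ and $4\alpha(G+1)$. So each server has at most $n$ levels.

For this shield, put
$$f(g)=\prod_h\Big(\frac{X^{-h-3}}{X^{-h-3}+\theta_g}\Big)^{m_h}.$$
By (4),
$$2^{-n}X^{-\varphi(g)}\le f(g)\le X^{-\varphi(g)}.\tag{5}$$

**Work probabilities.** For a gate $g$ that is not a lottery, let $\kappa_g=X^{\alpha-b_g}$. For a lottery, let $\kappa_g$ be the value $f(g)$ of its stake. Put $p_g=X^{-b_1}/\kappa_g$. Since every gate has $g<G$, in both cases
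$$X^{\alpha-b_g}\le\kappa_g\le X^{-\alpha},\qquad p_g\le X^{-\alpha}.\tag{6}$$

| Level | $\mu$ | $\rho^+$ |
|---|---|---|
| bottom | $X^{-2}$ | $X^{-b_1}$ |
| fast | $1-\eta$ | $1-\eta$ |
| home of gate $g$ | $X^{-2}$ | $p_g$ |
| cap of gate $g$ | $\theta_g$ | $\kappa_g\theta_g$ |
| top home (section $K$) | $1-X^{-b_1-3}$ | $1-\eta$ |
| top cap (section $K$) | $X^{-G-6}$ | $0$ |

All these numbers can be computed in polynomial time.

A *block of type $g$* is the part of a task spent at the cap of gate $g$. Its length $\Gamma$ is geometric with parameter $\theta=\theta_g(1+O(1/X))$. Independently of its length, it ends in a raise with probability between $(1-1/X)\kappa_g$ and $\kappa_g$.

**Lemma 5.** Fix a section, and let $\Sigma$ be the number of rest epochs needed to slide through its whole shield.

(a) A server that is in the section when another server begins a block of type $g$ drops during that block with probability at least $(1-O(n/X))f(g)$.

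(b) $\Pr(\Sigma\le\Gamma+R)\le(1+O(n/X))f(g)$, and $\Pr(\Sigma\le R)\le X^{-b_0}$.

*Proof.* The variable $\Sigma$ is a sum of independent geometric variables and is independent of $\Gamma$. A geometric variable $W$ with parameter $\rho$ satisfies
$$\mathbb E(1-\theta)^W=\frac{\rho(1-\theta)}{\theta+\rho(1-\theta)}.$$
Hence $\Pr(\Sigma\le\Gamma)=\mathbb E(1-\theta)^{\Sigma-1}=(1+O(n/X))f(g)$. Starting at the cap adds a factor $1-O(1/X)$, and starting below the home removes factors smaller than one. This proves (a).

Next, $\Pr(\Sigma\le\Gamma+R)\le\mathbb E(1-\theta)^{\Sigma-R-1}$, and $\theta R=O(1/X)$. Finally, a level with slide probability $X^{-h-3}$ is left within $R$ rest epochs with probability at most $X^{-h}$. By (4), the product of these bounds is $X^{-b_0}$. ∎

### B. Proof of Theorem 1

**Step 1: If the game is open, then $\nu^*\ge N/(2X)$.**

We give a saturated policy on the horizon $F=X^{b_1+2}$. It works in *rounds*. A round is one action, either a task or an idle epoch, followed by *upkeep*. During upkeep, a task is started at a server on a fast level for as long as such a server exists.

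The policy follows the strategy of Definition 1.

- To drop counter $i$, it exempts server $i$ from upkeep and repeats idle actions until the drop occurs.
- To raise counter $i$ or to toss there, it repeats rounds whose action is a task of server $i$. It continues until the raise occurs or, in a toss, the stake's counter drops.
- Once all counters are at $K$, it *harvests*. The action is a task of a server at its top home if there is one, and an idle epoch otherwise.

We stop the policy if the strategy ends without success or one of four *failures* occurs.

**F1.** An outcome of probability $\eta$ occurs, or a harvest task lasts more than one epoch.

**F2.** A round has more than $R$ epochs outside its block.

**F3.** Within one round, a server slides through a whole shield that is not exposed to a block of that round.

**F4.** A server slides after being raised in the same round, or a round produces both outcomes of a toss.

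Before the first failure, a round contains at most one block. It ends with every non-exempt server at its bottom, a home or a cap. The counters therefore follow the game.

We first bound the time taken. A raise or toss at gate $g$ uses at most $2/\kappa_g$ blocks in expectation. A climb from the home starts a block with probability $1-X^{-2}$, so the expected work at the home is at most $4/(\kappa_gp_g)=4X^{b_1}$. The expected work at the cap is at most $1/(\kappa_g\theta_g)\le X^{b_1}$. A raise from the bottom needs $X^{b_1}$ epochs of work on average, and a drop takes $O^*(X^{G+4})$ epochs.

Upkeep uses at most $n$ epochs per raise and one per slide from a shield level. The number of harvest tasks is at most $N$ plus the number of slides from top caps. Altogether, the expected number of epochs before stopping that are not idle harvest epochs is $O^*(F/X)$.

Each failure has probability $O^*(1/X)$.

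- F1 has probability at most $F(2\eta+X^{-b_1-3})$.
- For F2, a task stays at a bottom or gate home for more than $R/3$ epochs with probability at most $e^{-X/4}$. Upkeep exceeds $R/2$ epochs only if its first $R/2$ epochs contain $R/4$ slides from shield levels. The number of these slides is dominated by a binomial variable with mean below one, so this event also has probability at most $e^{-X/4}$. There are at most $F$ rounds.
- For F3, apply Lemma 5(b) and (5). Rounds without a block contribute $O^*(FX^{-b_0})$. Each move at gate $g$ contributes $O^*(X^{-b_g}/\kappa_g)$, which is $O^*(X^{-\alpha})$ by (6).
- For F4, each raise contributes at most $RX^{-4}$, and each toss contributes $O(\kappa_g)$.

In a toss, a round with a block produces the raise with probability at least $(1-1/X)\kappa_g$. By Lemma 5(b), it produces the stake's drop without failure with probability at most $(1+O(n/X))\kappa_g$. If we count an interrupted toss as won, each toss is therefore won with probability at least $1/3$. So the policy stops before $F$ with probability at most $1/4+O^*(1/X)$.

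The expected number of idle harvest epochs is thus at least $(3/4-O^*(1/X))F$. In each of them, every server slides from its top cap with probability $1/X$. Each such slide follows a distinct completed task of that server. Hence
$$\mathbb ED_i(F)\ge\big(3/4-O^*(1/X)\big)F/X .$$
Since $C_0\lesssim X^{G+6}\le F/X$, Lemma 1(b) completes Step 1.

**Step 2: If the game is $(M,B)$-closed and $B\ge X^{b_1+9}$, then $\nu^*\le(M+1)/X$.**

Fix any saturated policy. The *rate* of an event is its expected number of occurrences in $k$ epochs, divided by $k$. We omit terms that vanish as $k\to\infty$.

*Completions are controlled by slides from top caps.* At each level, either $\mu\le X^{-2}$ or $\rho^+=1-\eta$. The number of climbs from a level exceeds the number of slides back to it by at most one. Slides from shield levels have rate at most $X^{-4}$. Therefore
$$\text{completion rate of }i\ \le\ \text{rate of slides from the top cap of }i\ +\ O^*(X^{-2}).\tag{7}$$

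*Raises are slow while another counter is nonzero.* Call a raise *crowded* if another counter is nonzero at the start of its epoch, and let $U$ be the rate of crowded raises. Let $V$ be the rate of epochs that start with at least two nonzero counters and contain a drop.

Let $\Psi=\sum_ix_i$ when at least two counters are nonzero, and $\Psi=0$ otherwise. Then $\Psi$ increases only at crowded raises, and by at most $NK$. It decreases in every other epoch counted by $V$. Hence $V\le(NK+1)U$.

A *stint* at gate $g$ is a maximal run of epochs of work at its cap, possibly spanning several tasks. All other servers rest throughout a stint, and they reach their bottoms in $O^*(X^{G+4})$ expected epochs. So a stint ends in a crowded raise with probability $O^*(\kappa_g\theta_gX^{G+4})$, which is $O^*(\kappa_gX^G)$. This can happen only if another counter is nonzero when the stint starts.

The epoch before such a stint is of one of three kinds.

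1. The server climbed from the home. This has rate at most $p_g$.
2. It rested at the cap. Each such epoch causes a slide with probability $1/X$, so this has rate at most $Xp_g$.
3. It dropped from the next section. That epoch is counted by $U$ or $V$.

Including the raises from bottoms, and using (6), we obtain
$$U\lesssim X^{-b_1}+\sum_g\kappa_gX^G(Xp_g+U)\lesssim X^{G+1-b_1}+X^{-10}U .$$
Thus $U,V\lesssim X^{G+1-b_1}$.

*Illegal raises are rare.* Call a block *illegal* if its gate $g$ is not a lottery and a forbidden position is occupied when the block begins. By Lemma 5(a), the occupant drops during the block with probability $\gtrsim X^{2\alpha-b_g}$. The epoch of that drop is counted by $V$. On the other hand, the block ends in a raise with probability at most $X^{\alpha-b_g}$. The rate of such *illegal raises* is therefore
$$O^*(X^{-\alpha}V)=O^*(X^{-b_1-9}).\tag{8}$$

*All other moves form a play of the game.* Record the outcome of each block before the other drops that occur during it. Consider a block at a lottery that begins with the stake occupied. Record a won toss if it ends in a raise, and a lost toss if it has no raise and the stake's counter drops. Otherwise record no toss.

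A won toss has probability at most $\kappa_g$. By Lemma 5(a), a lost toss has probability at least $(1-O(n/X))\kappa_g$. So each recorded toss is won with conditional probability at most $2/3$.

*Harvesting resets the system.* A *reset* is the end of a task that has continued from a top home into the top cap, provided that all other counters are then zero. Such a task stays at the cap for a geometric time with mean $X^{G+6}$, while the other servers need only $O^*(X^{G+4})$ expected epochs to reach their bottoms. Each epoch of work at a top home therefore leads to a reset with probability $\gtrsim X^{-b_1-3}$.

Call the system *clean* at the start. It becomes *tainted* at an illegal raise or when more than $M$ counters are at $K$. It becomes clean again at the next reset.

Each clean period is a play from a configuration with at most one nonzero counter. It puts more than $M$ counters at $K$ within $B$ moves with probability at most $1/B$. A clean period with more than $B$ moves lasts at least $B/N$ epochs. Together with (8), this shows that tainted periods begin at rate at most
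$$(N+1)/B+O^*(X^{-b_1-9})=O^*(X^{-b_1-9}).$$

By the bound on the reset probability, tainted epochs of work at top homes have rate $O^*(X^{-6})$. After a tainted slide from a top cap, either the server's next climb to that cap is tainted or the tainted period ends first. So tainted slides from top caps also have rate $O^*(X^{-6})$.

Clean slides from top caps have total rate at most $M/X$. By (7) and Lemma 1(a),
$$\nu^*\le M/X+O^*(X^{-2})\le(M+1)/X .$$

**Step 3: The reduction.** Apply the construction to the game of Lemma 4. Since $X^{b_1+9}=2^{\mathrm{poly}(L)}$, the condition on $B$ holds for large $L$. Shorter words are handled by a finite table.

Words in $\mathcal L$ give $\nu^*\ge N/(2X)$, and other words give $\nu^*\le(M+1)/X$. The ratio of these bounds exceeds $N^{1-\varepsilon}$, so an approximation within that factor decides $\mathcal L$. The last assertion of the theorem follows because P $\ne$ EXPTIME by the time hierarchy theorem. ∎

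*Proof of Corollary 1.* A circuit policy of polynomial size induces a Markov chain of exponential size, whose transition matrix $P$ is computable entrywise in polynomial space. Its throughput is an entry of
$$\lim_{\beta\uparrow1}(1-\beta)(I-\beta P)^{-1}y,$$
where $y$ lists the completion probabilities. By Cramer's rule, this is the limit of a ratio of polynomial determinants. Such determinants are computable in space polylogarithmic in the size of the matrix [16], hence here in polynomial space.

If the corollary failed, maximizing over all circuits of the allowed size would approximate $\nu^*$ within $N^{1-\varepsilon}$ in polynomial space. Theorem 1 would then give PSPACE $=$ EXPTIME. ∎

### C. Proof of Theorem 2

Use Section V-A with $K=1$ and $X\ge2^{C'n}/\delta$. There are no gates, and the types are the vertices. Expose the shield of $j$ to type $i$ exactly when $i$ and $j$ are adjacent.

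Change two entries of the table. Server $i$ has $\mu=1-p_i$ at its home, where $p_i=X^{b_i-b_1-\alpha}$, and $\mu=\theta_i$ at its cap. Work at that cap is now a block of type $i$. The service rates are
$$X^{-2},\ 1-\eta,\ \dots,\ 1-\eta,\ 1-p_i,\ \theta_i,$$
which is a unimodal sequence.

*Inner bound.* Given an independent set $S$, raise its members and harvest them as in Step 1. The other servers stay at their bottoms. We no longer count a harvest block as a failure.

Blocks add at most $p_i/\theta_i<1$ expected epochs per harvest task. They contribute $\sum_iO^*(Fp_iX^{-b_i})=O^*(X^{2-\alpha})$ to the probability of F3, and no member of $S$ is exposed to them. Thus $\mathbb ED_i(F)\ge(1-O^*(1/X))F/X$ for $i\in S$. Choosing $S$ at random and applying Lemma 1(b) gives the inner bound with $\nu=1/X$.

*Outer bound.* Call a server *up* if it is not at its bottom. Raises, and hence drops, have rate at most $X^{-b_1}$.

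Suppose that $i$ works at its home while a neighbor is up. By Lemma 5(a), with probability $\gtrsim p_iX^{2\alpha-b_i}=X^{\alpha-b_1}$, a block follows and that neighbor has dropped by its end. Such epochs therefore have rate $O^*(X^{-\alpha})$.

Now suppose that $i$ slides from its cap while a neighbor is up. Either its next climb to the cap is an epoch of the kind just considered, or a drop occurs first. So these slides also have rate $O^*(X^{-\alpha})$.

Every other slide from a cap is made by a server that is up and has no neighbor up. At each epoch these servers form an independent set. By (7) and Lemma 1(a), every $\lambda\in\Lambda$ satisfies $\lambda_i\le y_i/X+O^*(X^{-2})$ for some $y\in\mathrm{STAB}(\mathcal G)$. This polytope is convex and down-closed, and it contains $(1/N,\dots,1/N)$. The outer bound follows.

Finally, for every $\varepsilon'>0$ it is NP-hard to approximate the independence number within $N^{1-\varepsilon'}$ [17]. Taking $\delta=1/2$ and $\varepsilon'<\varepsilon$ gives the last assertion. ∎

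### D. Proof of Theorem 3

**Step 1: The outer bound.** In Lemma 1(a), pass to a subsequence along which the rate of tasks started by server $i$ at level $s$ converges to some $z_{is}$. Server $i$ then works a fraction $\sum_sz_{is}T_i(s)$ of the time.

The function $H_i$ is bounded, and a rest epoch lowers it by at most one in expectation. So server $i$ rests at least a fraction $\sum_sz_{is}r_i(s)$ of the time. This gives (2).

**Step 2: The policy.** Let $q$ be the queue vector at the start of a frame, and put $F=\lceil\sqrt{|q|+1}\,\rceil$. Let $\tilde q_i=q_i$ if $q_i\ge F$, and $\tilde q_i=0$ otherwise. Following the balancing idea of [10], let $w\ge0$ be the unique solution of
$$w=\sum_ih_i,\qquad h_i=\max_s\frac{(\tilde q_i-wT_i(s))^+}{T_i(s)+r_i(s)} .$$

Let $\tau_i$ attain the maximum. Server $i$ is *ready* if $h_i>0$ and its level is at most $\tau_i$. For $F$ epochs, whenever the channel is free, start any ready server. The frame ends once the task then in progress is complete. A server with $h_i>0$ has enough tasks for the whole frame.

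For all $i$ and $s$ we have $\tilde q_i\le wT_i(s)+h_i(T_i(s)+r_i(s))$. Thus (2) gives
$$\tilde q\cdot\lambda'\le2w\qquad\text{for all }\lambda'\in\mathcal P .\tag{9}$$

**Step 3: Service in one frame.** Couple tasks started at levels $s\le\tau_i$ and $\tau_i$ so that their levels stay ordered. This is possible because climbs have size one. Since $\mu_i$ is nonincreasing, we can also make the first task finish no later than the second. It therefore lasts at most $T_i(\tau_i)$ in expectation, and it increases $(H_i-H_i(\tau_i))^+$ by at most $r_i(\tau_i)$ in expectation.

Let $a_i$ be the expected number of tasks that server $i$ completes in the frame, and let $I$ be the expected number of idle epochs. Then
$$\sum_ia_iT_i(\tau_i)\ge F-I .$$
In an idle epoch, every server with $h_i>0$ rests above its threshold, which lowers $(H_i-H_i(\tau_i))^+$ by one in expectation. So $a_ir_i(\tau_i)\ge I-H_i(n_i)$ for those servers.

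Below, $C$ denotes constants that depend only on the system and $\lambda$. Since $w\le|q|$,
$$\sum_iq_ia_i\ \ge\ w\sum_ia_iT_i(\tau_i)+\sum_ih_ia_ir_i(\tau_i)\ \ge\ wF-C|q| .\tag{10}$$

**Step 4: Drift.** If $\lambda\in\gamma\mathcal P$ with $\gamma<1/2$, then $2(\lambda+\delta\mathbf 1)\in\mathcal P$ for some $\delta>0$. By (9), $w\ge q\cdot\lambda+\delta|q|-CF$.

The frame length has mean at most $F+C$ and second moment at most $CF^2$. By (10), the expected change of $\sum_iQ_i^2$ over the frame is at most
$$-2\delta F|q|+C(|q|+1)\le-\delta F|q|+C .$$
The expected sum of $|Q|$ over the epochs of the frame is at most $C(F|q|+1)$. Summing over the first $k$ frames, which cover the first $k$ epochs, proves stability. ∎

## VI. Conclusion

For one activity-dependent server, the shape of the service rate function does not affect the difficulty of finding the capacity. For servers that share a channel it does. Nonincreasing rates admit a factor-two guarantee by thresholds. With unimodal rates, approximation within $N^{1-\varepsilon}$ is NP-hard, and with arbitrary rates it is EXPTIME-hard.

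The reductions rely on non-preemption, a growing number of levels and widely separated time scales. We have not determined what happens when the probabilities are bounded away from zero, whether the unimodal case is also EXPTIME-hard, or whether the factor two can be improved.

## Appendix A: Proof of Lemma 1

(a) A saturated scheduler can simulate the arrivals and run the stabilizing policy. Along some sequence of horizons $\mathbb E|Q(k)|$ is bounded, and $\mathbb ED(k)=k\lambda-\mathbb EQ(k)$.

(b) It suffices to treat $\lambda$ whose nonzero coordinates satisfy the inequality strictly. In each frame, run a copy of the saturated policy for $F$ epochs, finish the task in progress, and rest until all levels of the copy equal $1$.

A real server with at least $F$ tasks at the start of the frame acts as its counterpart in the copy. Any other real server rests at level $1$, and its counterpart is simulated.

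The frames of the copy are independent and identically distributed. Their length has finite variance and mean at most $F+C_0$. At frame boundaries, the increments of $Q_i$ thus have bounded second moment, and a fixed negative mean when $Q_i\ge F$. The drift of $Q_i^2$ is at most $C-cQ_i$ for some $c>0$. Summing over frames proves stability. ∎

## Appendix B: Proof of Lemma 2

**Polynomials.** Take a one-tape machine for $\mathcal L$ that halts within $2^r$ steps on a cyclic tape indexed by $\{0,1\}^r$, where $L\le r\le\mathrm{poly}(L)$. Include the head state in the cell symbols. Arrange that the machine accepts exactly when cell $0$ holds a given symbol at time $2^r$.

Embed the symbols in a field $\mathbb F$ of characteristic two, with the blank mapped to $0$. The next symbol of a cell is a polynomial of constant degree in the current symbols of the cell and its two neighbors. The neighbors of $y$ have coordinates
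$$y_i+\prod_{l<i}y_l\qquad\text{and}\qquad y_i+\prod_{l<i}(1+y_l).$$

Substitute the multilinear extension of one row of the computation into this rule. The result has degree $O(r^2)$ and agrees with the next row on $\{0,1\}^r$. Applying
$$P\mapsto y_i\,P|_{y_i=1}+(1-y_i)\,P|_{y_i=0}$$
for $i=1,\dots,r$ turns it into the multilinear extension of that row, without increasing the degree.

We obtain polynomials $P_0,\dots,P_T$, where $T=(r+1)2^r$, all of degree at most some $\Delta=O(r^2)$. They have three properties:

- $P_0$ can be evaluated in polynomial time;
- $P_e(y)$ is computable in polynomial time from $e$, $y$ and the values of $P_{e-1}$ at three efficiently computable points;
- acceptance is equivalent to a specified value of $P_T(0)$.

Let $j$ be least with $(2/3)^j\le1/(4\Delta T)$, and take $|\mathbb F|=8^j$. This field can be constructed in polynomial time [18].

**The graph.** A *run* maintains an assertion $P_e(y)=v$, starting with the one that expresses acceptance. Let $\pi$ be a curve of degree at most two that passes through the three relevant points at three fixed parameter values.

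The player chooses a univariate polynomial $\psi$ of degree at most $2\Delta$. Its values at those parameters must yield $v$ when used as the values of $P_{e-1}$.

The elements $\omega\in\mathbb F$ are then visited in order, for $j$ steps each. If all $j$ steps for $\omega$ use lucky arcs, the player may select $\omega$. The assertion then becomes $P_{e-1}(\pi(\omega))=\psi(\omega)$. If nothing is selected, the walk ends. At $e=0$ the assertion is checked directly.

The goal is reached after $2^L$ consecutive successful runs. A vertex stores the assertion, $\psi$, the loop indices and a flag for lucky steps. The graph is acyclic, and its arcs are recognizable in polynomial time.

**Case (a).** The player always chooses $\psi=P_{e-1}\circ\pi$ and selects the first available element. No element is available with probability at most
$$(1-3^{-j})^{8^j}\le e^{-(8/3)^j}\le e^{-4T}.$$
The walk therefore fails with probability at most $2^LTe^{-4T}\le1/4$.

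**Case (b).** If the current assertion is false, then $\psi\ne P_{e-1}\circ\pi$, so these polynomials agree at no more than $2\Delta$ elements. Each of those becomes available with probability at most $(2/3)^j$. A run therefore succeeds with conditional probability at most $2\Delta T(2/3)^j\le1/2$. All $2^L$ runs succeed with probability at most $2^{-2^L}$. ∎
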